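# Exponential Query Lower Bounds for Optimal Transport Between Easy-to-Sample Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-concavity, or more generally a log-Sobolev inequality, makes sampling and integration tractable in high dimension. This paper asks whether it does the same for optimal transport, and gives a negative answer. We show that estimating the 1-Wasserstein distance between the standard Gaussian on $\mathbb R^d$ and a strongly log-concave distribution, to inverse-polynomial accuracy, requires $2^{\Omega(d)}$ queries. The bound holds when the target has condition number $1+O(1/d)$, and it applies to adaptive randomized algorithms that receive exact samples, the normalized density, and derivatives of every order. For each $p$-Wasserstein distance, including $p=2$, we prove the same bound for smooth marginals with polynomially bounded log-Sobolev constants. The proof hides directed paths in a random network, draws the network in the hypercube using Feistel permutations, and converts its arcs into chains of positive and negative masses. As consequences, we obtain exponential lower bounds for sampling near-optimal couplings, evaluating Brenier maps, and estimating entropic transport costs.

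## 1 Introduction

Optimal transport is a standard tool for comparing and coupling distributions in machine learning, with uses ranging from generative modeling [2] to distributionally robust optimization [20]. Its main limitation is the curse of dimensionality: estimating a Wasserstein distance from samples alone can require exponentially many of them [13, 21].

In Bayesian inference and energy-based modeling, however, one can also evaluate the log-density and its derivatives. This access removes the curse from many tasks. Log-concave distributions can be sampled and integrated in polynomial time [18], and a log-Sobolev inequality (LSI) together with smoothness suffices for sampling [25]. Given samples and normalized densities, the total variation distance can be estimated with a number of queries that does not depend on the dimension [7].

It is therefore natural to hope for a similar theory of transport. Beigi, Etesami, Mahmoody and Najafi [5] ask how to transport a sample between two high-dimensional distributions, at small or optimal cost, in time polynomial in the dimension. For product sources and sequentially samplable targets, they attain the cost of the Knothe–Rosenblatt coupling, which need not be optimal. This leaves the following question:

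> *If two distributions are easy to sample and their densities can be evaluated, can their optimal transport cost be approximated with a number of queries polynomial in the dimension and the inverse accuracy?*

We prove that it cannot. The paper makes four contributions.

**Lower Bound under Strong Log-Concavity.** Estimating $\mathcal W_1(\gamma,\nu)$ to accuracy $d^{-C}$ takes $2^{\Omega(d)}$ queries, where $\gamma$ is the standard Gaussian and the Hessian of the potential of $\nu$ is within $1/d$ of the identity (Theorem 2.2).

**Lower Bound for Every Wasserstein Distance.** For each fixed $p\ge1$, the same bound holds for $\mathcal W_p$ when the smoothness and LSI constants of both marginals are polynomial in $d$ (Theorem 2.3).

**Hidden Paths in a Known Geometry.** We construct directed subgraphs of the hypercube for which exponentially many queries are needed to tell a large flow from no flow (Proposition 3.6). We then reduce this task to transport between smooth densities.

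**Consequences for Transport Algorithms.** Near-optimal transport in the sense of [5] needs exponentially many queries, even from a Gaussian to a nearly Gaussian log-concave target under the Euclidean cost. We also treat Brenier maps, entropic regularization, and the dependence on the accuracy (Section 5).

### 1.1 Related Literature

**Hardness of Optimal Transport.** The lower bounds of [13, 21] concern sample access and do not apply to algorithms that evaluate densities. Taşkesen et al. [23, 24] prove #P-hardness for semi-discrete transport and for product marginals. Their results concern running times polynomial in $\log(1/\delta)$, where $\delta$ is the error, and do not exclude running times polynomial in $1/\delta$. The NP-hardness of Wasserstein barycenters [1] uses a growing number of marginals. To our knowledge, no superpolynomial query lower bound at inverse-polynomial accuracy was known for two marginals from either class studied here.

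**Log-Concave Sampling and Transport.** Distributions with condition number at most 2 can be sampled to constant accuracy with $d^{o(1)}$ first-order queries [22]. For the quadratic cost, smooth strongly log-concave marginals have Lipschitz transport maps [6, 9], and Sinkhorn's iteration converges exponentially fast on them [10]. These structural results concern exact functions on $\mathbb R^d$ and do not bound the cost of evaluating them.

**Sublinear Graph Algorithms.** The closest work in technique is that of Behnezhad, Roghani and Rubinstein [3, 4]. They prove lower bounds for approximate maximum matching, including a $\Delta^{\Omega(1/\varepsilon)}$ bound for local computation in graphs of degree $\Delta$. We take from them the idea of concealing long paths among decoy vertex classes and comparing explorations on trees. The reduction from sparse random graphs to trees is classical [15]. Our network and its analysis are different, since we need hidden types that are independent of the underlying permutations.

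**Indifferentiability.** Indifferentiability [19] allows one to replace a construction by an ideal object even when the components of the construction are public. We use the theorem of Holenstein, Künzler and Tessaro [16] on Feistel networks; see also [11].

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_\#\mu$ for a pushforward. The standard Gaussian on $\mathbb R^d$ is $\gamma$, and its one-dimensional density is $\phi$. For $p\ge 1$,
$$\mathcal W_p(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\big(\mathbb E|X-Y|^p\big)^{1/p}.$$
We use $\mathcal W_1\le \mathcal W_p$ and the Kantorovich–Rubinstein formula
$$\mathcal W_1(\mu,\nu)=\sup_{G\ 1\text{-Lipschitz}}\int G\,\mathrm d(\mu-\nu).\tag{1}$$
The *advantage* of an algorithm on two random inputs is the absolute difference of its acceptance probabilities. The positive constants $c,C$ may change from one statement to the next.

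### 1.3 Organizations

Section 2 defines the query model and states the main theorems. Section 3 proves a lower bound for directed flows, and Section 4 reduces flows to transport. Section 5 derives the applications, and Section 6 concludes. All proofs appear in the appendices.

## 2 Setup of Optimal Transport with Oracle Access

We use a generous oracle, so that the lower bounds also cover the usual zeroth-order and first-order models.

**Definition 2.1 (Queries).** Let $\nu=e^{-V}\mathrm dx$ be a probability measure on $\mathbb R^d$ with $V\in C^\infty$. A *query* to $\nu$ is either a request for an independent sample from $\nu$, or a point $x$. In the second case the answer is the restriction of $V$ to the ball of radius $1/(2d)$ around $x$. Algorithms may be randomized and adaptive, and computation between queries is free. We count queries in the worst case.

In particular, one query reveals the normalized density and all its derivatives at a point.

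**Theorem 2.2 (Log-Concave Marginals).** *There are absolute constants $c,C>0$ such that the following holds for all large $d$. Suppose an algorithm estimates $\mathcal W_1(\gamma,\nu)$ to additive error $d^{-C}$, with probability at least $2/3$, for every $\nu=e^{-V}\mathrm dx$ satisfying*
$$\Big|\frac{\mathrm d\nu}{\mathrm d\gamma}-1\Big|\le\frac1d,\qquad \|\nabla^2V-I\|\le\frac1d\qquad\text{on }\mathbb R^d.$$
*Then it makes at least $2^{cd}$ queries.*

For the second theorem, call $\nu=e^{-V}\mathrm dx$ *$K$-regular* if $K^{-1}\le \mathrm d\nu/\mathrm d\gamma\le K$ and $\|\nabla^2V\|\le K$ everywhere. Rejection sampling draws an exact sample from such a measure in $K$ trials on average. By the Holley–Stroock principle [17], its LSI constant is within a factor $K^2$ of the Gaussian one.

**Theorem 2.3 (Every Wasserstein Distance).** *There is an absolute constant $c>0$ with the following property. For every $p\in[1,\infty)$ there is $C>0$ such that, for all large $d$, estimating $\mathcal W_p(\mu,\nu)$ for $d^C$-regular $\mu,\nu$ to additive error $d^{-C}$, with probability at least $2/3$, requires $2^{cd}$ queries. This holds even when $\mu$ is fixed and known.*

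**Remark 2.4 (Sharpness and Scope).** Histograms on a fine grid solve both problems with $2^{O(d\log d)}$ samples, so the exponent is optimal up to a logarithmic factor. We have not optimized $C$. Neither theorem covers $p>1$ with log-concave marginals.

## 3 Hidden Paths in Random Networks

This section constructs two random directed networks, called YES and NO. Only the first has paths from its sources to its sinks.

Fix a large integer $k$ and set
$$N=2^{2k},\qquad \Delta=k^4,\qquad \eta=\frac1{4k+8},\qquad \omega=\frac\eta2 .$$
The network has layers $\ell=0,\dots,2k+1$. Layers $\ell\le k$ form the left half, and the others form the right half. The *depth* of layer $\ell$ is $\min(\ell,2k+1-\ell)$. The possible *types* at depth $j$ are
$$\circ,\quad L_0,\dots,L_j,\quad R_0,\dots,R_j .$$
The types $L_i$ and $R_i$ have *rank* $i$, and $\circ$ has rank $\infty$.

We specify a law $m_\ell$ on the types of each layer and a joint law $J_\ell$ for layers $\ell$ and $\ell+1$. In the two middle layers, $L_k$ and $R_k$ have probability $2\eta$ each, every other $L_i$ and $R_i$ has probability $\eta$, and $\circ$ has probability $1/2$. The remaining laws are generated by the following transitions.

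1. **Left half, from depth $j$ to $j-1$.** Type $L_j$ becomes $L_{j-1}$ or $\circ$ with probability $1/2$ each. Type $R_j$ becomes $\circ$. Other types are unchanged.
2. **Right half, from depth $j$ to $j-1$.** The same rule applies with $L$ and $R$ exchanged.
3. **Between the middle layers.** In the NO case every type is unchanged. In the YES case each of $L_k,R_k$ becomes a uniform element of $\{L_k,R_k\}$, and other types are unchanged.

The laws $m_\ell$ are the same in both cases, and every possible type has probability at least $\eta$. For adjacent layers, in either direction, we write $K(t,\cdot)$ for the conditional law of the next type given the current type $t$.

**Definition 3.1 (Random Network).** Each layer is a copy of $\{0,1\}^{2k}$. For $0\le\ell\le2k$ and $1\le i\le\Delta$, draw independent random permutations $\pi_{\ell,i}$. Join each vertex $v$ of layer $\ell$ by an arc to the vertex $\pi_{\ell,i}(v)$ of layer $\ell+1$. Independently, give each vertex of layer $\ell$ a hidden type with law $m_\ell$. An arc whose ends have types $t,t'$ is *open*, independently, with probability
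$$\frac{\omega J_\ell(t,t')}{m_\ell(t)\,m_{\ell+1}(t')}\le\frac12 .$$
Vertices of type $L_0$ in the first layer are labeled *source*. Vertices of type $R_0$ in the last layer are labeled *sink*. All other labels are blank.

A *network query* names a vertex, an index $i$, and a direction. It returns the other end of that arc, whether the arc is open, and the labels of both ends.

**Lemma 3.2 (Flow Dichotomy).** *Suppose that $\pi_{\ell,i}(v)$ and $\pi_{\ell,i}^{-1}(v)$ are each uniformly distributed for every fixed $v$.*

*(I) The NO network has no open directed path from a source to a sink.*

*(II) With probability $1-o(1)$, the YES network has a flow of value $\eta N$ along open arcs in which every arc, source and sink carries at most one unit.*

### 3.1 Query Analysis of the Random Network

With uniform permutations, an exploration rarely meets the same vertex twice. We therefore first study the *tree process*, in which every unexplored arc leads to a new vertex. Given a parent of type $t$, its children are independent. A child in a layer with type law $m$ satisfies
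$$\mathbb P(\text{open},\,t')=\omega K(t,t'),\qquad \mathbb P(\text{closed},\,t')=m(t')-\omega K(t,t').\tag{2}$$
An exploration visits the root and then repeatedly visits a child of a visited vertex. It sees labels and whether arcs are open, but it does not see types.

**Lemma 3.3 (Indistinguishable Roots).** *Consider the NO tree process, and let $t,\tilde t$ be two types of the same layer, both of rank at least $j$, where $0\le j\le k$. An exploration with at most $q$ visits distinguishes root type $t$ from root type $\tilde t$ with advantage at most $q2^{-j}$.*

The difficulty is adaptivity. An exploration can recognize types of small rank and use them to direct its search. We handle this by bounding the ratio of its success probability to its expected number of visits, in the spirit of a Gittins index [14]. This ratio halves with each rank.

**Proposition 3.4 (Network Lower Bound).** *If the permutations are uniform, an algorithm with $q$ network queries distinguishes YES from NO with advantage at most $12q^22^{-k}$.*

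### 3.2 Embedding into the Hypercube

A transport algorithm knows the geometry of its space and may query the middle of any route drawn in it. We must therefore realize each permutation as a sequence of local moves that are all open to inspection.

Let $F_1,\dots,F_{14}:\{0,1\}^k\to\{0,1\}^k$ be independent uniform functions. The *Feistel permutation* $\Psi_F$ maps $(x_0,x_1)$ to $(x_{14},x_{15})$, where $x_{i+1}=x_{i-1}\oplus F_i(x_i)$.

**Theorem 3.5 (Feistel Indifferentiability [16, 11]).** *There is an absolute constant $C_0$ such that, for all $k,q\ge1$, there is a randomized stateful simulator $\mathrm{Sim}$ with the following properties. Given a uniform permutation $\pi$ of $\{0,1\}^{2k}$ and its inverse, it answers $q$ round-function queries using at most $(2q)^{C_0}$ permutation queries. Every computationally unbounded algorithm with $q$ queries distinguishes*
$$(\Psi_F,\Psi_F^{-1},F)\qquad\text{from}\qquad(\pi,\pi^{-1},\mathrm{Sim}^{\pi})$$
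*with advantage at most $(2q)^{C_0}2^{-k}$.*

Let $E$ be a set of directed arcs of the $n$-dimensional hypercube, let $S,T$ be disjoint vertex sets of equal size, and let $\sigma>0$. We call $E$ *feasible* if some $\theta:E\to[0,1]$ has net outflow $\sigma(\mathbf 1_S-\mathbf 1_T)$ at every vertex. We call $E$ *blocked* if it has no directed path from $S$ to $T$. An *arc query* asks whether a given arc belongs to $E$.

**Proposition 3.6 (Hypercube Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds for all large $n$. There are fixed $S,T$ and $\sigma\in(0,1]$ with*
$$\zeta:=\sigma|S|2^{-n}\ge n^{-C},$$
*and two random arc sets $E_{\rm yes},E_{\rm no}$, such that:*

*(I) $E_{\rm yes}$ is feasible with probability at least $0.99$, and $E_{\rm no}$ is always blocked.*

*(II) Every algorithm with at most $2^{cn}$ arc queries has advantage at most $0.01$.*

Appendix A proves the results of this section.

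## 4 From Directed Flows to Optimal Transport

We now encode an arc set $E$ on $\{-1,1\}^n$ by two measures on $\mathbb R^d$, where $d=n+1$. Points are written $(x,w)\in\mathbb R^n\times\mathbb R$. Fix $p\ge1$, take $S,T,\sigma,\zeta$ from Proposition 3.6, and set
$$\xi=\frac{\zeta^2}{320n^6},\qquad \rho=\frac14\Big(\frac{\xi}{18n}\Big)^p .\tag{3}$$

An arc will be a chain of alternating supplies and demands at spacing $\rho$. A supply can serve the demand behind it or the demand ahead of it at the same cost. Switching the whole chain from the first choice to the second carries one unit along the arc at no extra cost.

**Vertices.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1/n,n]$, equals one on $[2/n,n/2]$, and has first two derivatives of size $O(n^2)$. Define the probability densities
$$b_{\pm1}(s)=\frac{\chi(\pm s)\phi(s)}{Z},\qquad Z=\int\chi\phi\ge\frac12-\frac1n .$$
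For a vertex $a$, let $\tau_a$ be the law under which $w=0$ and the coordinates $x_l$ are independent with densities $b_{a_l}$.

**Arcs.** Let $e$ be any of the $n2^n$ directed arcs of the hypercube, with tail $e^-$ and head $e^+$. Let $i$ be the coordinate it flips, and let $u_e=(e^+-e^-)/2$ be its direction. Assign the heights $4\rho,8\rho,\dots,8n\rho$ to the $2n$ directions, and let $w_e$ be the height of $u_e$. Put
$$\psi(s)=\int_{|s|}^\infty b_{+1}.$$
Let $\alpha_e$ be the product measure in which $w=w_e$, each $x_l$ with $l\ne i$ has density $b_{e^-_l}$, and $x_i$ has the measure
$$\sum_{j\text{ odd}}\psi(j\rho)\,\delta_{j\rho}.\tag{4}$$
If $e\in E$, let $\beta_e$ be the translate of $\alpha_e$ by $(-\rho u_e,0)$. If $e\notin E$, let $\beta_e$ be its translate by $(0,\rho)$. Summing over all hypercube arcs, define
$$\alpha=\sum_e\alpha_e+\sigma\sum_{a\in S}\tau_a,\qquad \beta=\sum_e\beta_e+\sigma\sum_{a\in T}\tau_a .\tag{5}$$
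These measures have the same total mass $M$. Neither $\alpha$ nor $M$ depends on $E$.

### 4.1 Cost Analysis of the Construction

A feasible flow yields a cheap coupling, while a directed cut yields a test function for (1).

**Lemma 4.1 (Feasible Instances).** *If $E$ is feasible, then $\mathcal W_p(\alpha/M,\beta/M)\le\rho(1+\xi)$.*

**Lemma 4.2 (Blocked Instances).** *If $E$ is blocked, then $\mathcal W_1(\alpha/M,\beta/M)\ge\rho(1+10\xi)$.*

### 4.2 Regularity Analysis of the Construction

Each summand in (5) is singular in at most two coordinates. For this reason, smoothing costs only a polynomial factor in the density.

**Lemma 4.3 (Smoothing).** *There are probability measures $\bar\alpha=f_\alpha\gamma$ and $\bar\beta=f_\beta\gamma$, and a number $1\le H\le n^{C}$ with $C=C(p)$, such that:*

*(I) $\mathcal W_p(\bar\alpha,\alpha/M)$ and $\mathcal W_p(\bar\beta,\beta/M)$ are at most $\xi\rho/2$.*

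*(II) Each $f\in\{f_\alpha,f_\beta\}$ is smooth, and $f$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $H$.*

*(III) $f_\alpha$ and $H$ do not depend on $E$. On any ball of radius $1/(2n)$, the function $f_\beta$ is determined by $2n$ arc queries.*

**Proposition 4.4 (Hard Instances).** *In the setting of Theorem 2.2 (with $p=1$ and $\mu=\gamma$) or of Theorem 2.3, there are a fixed $\mu$, admissible targets $\nu_E$, and thresholds $0<t_0<t_1\le1$ with $t_1-t_0\ge d^{-O(1)}$ such that*
$$E\text{ feasible}\ \Rightarrow\ \mathcal W_p(\mu,\nu_E)\le t_0,\qquad E\text{ blocked}\ \Rightarrow\ \mathcal W_1(\mu,\nu_E)\ge t_1 .$$
*Each query to $\nu_E$ can be simulated with $d^{O(1)}$ arc queries in expectation. The implied constants depend only on $p$.*

Appendix B proves these statements and deduces both main theorems.

**Remark 4.5 (The Role of $p=1$).** By (1), the distance $\mathcal W_1$ depends only on the difference of the two measures and is homogeneous in that difference. We can therefore shrink $\bar\beta-\bar\alpha$ until it is a small perturbation of the Gaussian. This is the step that produces log-concavity, and it is unavailable for $p>1$.

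## 5 Applications

We record three consequences, which are proved in Appendix C.

### 5.1 Couplings, Maps, and Entropic Costs

Following the viewpoint of [5], consider an algorithm that receives $X\sim\mu$ and outputs $Y$. Call it a *$\delta$-optimal transport algorithm* if
$$\mathcal W_p(\mathrm{Law}(Y),\nu)\le\delta,\qquad \big(\mathbb E|X-Y|^p\big)^{1/p}\le \mathcal W_p(\mu,\nu)+\delta .$$

**Corollary 5.1 (Transport Algorithms).** *In the setting of either main theorem, there is $C'$ such that every $d^{-C'}$-optimal transport algorithm makes $2^{\Omega(d)}$ queries. In particular, this many queries are needed to evaluate the Brenier map between $d^{C}$-regular distributions with root-mean-square error $d^{-C'}$ under $\mu$.*

The entropic cost [12] is
$$\mathrm{OT}_\epsilon(\mu,\nu)=\inf_\pi\Big\{\int|x-y|^p\,\mathrm d\pi+\epsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)\Big\},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$.

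**Corollary 5.2 (Entropic Transport).** *In the setting of either main theorem, there is $C'$ such that, for every $\epsilon\in[0,d^{-C'}]$, estimating $\mathrm{OT}_\epsilon$ to error $d^{-C'}$ with probability $2/3$ requires $2^{\Omega(d)}$ queries.*

### 5.2 Dependence on the Accuracy

Let $Q(d,\delta)$ be the number of queries needed to estimate $\mathcal W_1(\gamma,\nu)$ to error $\delta$, with probability $2/3$, over all $\nu$ with $\frac12\le \mathrm d\nu/\mathrm d\gamma\le2$ and $\frac12I\preceq\nabla^2V\preceq2I$.

**Corollary 5.3 (Accuracy Trade-Off).** *There is an absolute constant $c>0$ such that, for all large $d$ and small $\delta$,*
$$2^{\,c\min\{d,\ \delta^{-c}\}}\ \le\ Q(d,\delta)\ \le\ d^{\,O(\delta^{-2})}.$$

Thus polynomially many queries suffice at each fixed accuracy, but a power of $1/\delta$ in the exponent cannot be avoided.

## 6 Conclusion

We showed that optimal transport can require exponentially many queries when sampling and density evaluation are easy. For the Euclidean cost this already happens between a Gaussian and a nearly Gaussian log-concave distribution. For all power costs it happens under smoothness and an LSI.

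Several questions lie outside our argument. First, the reduction does not produce log-concave marginals for $p>1$. Second, it would be useful to find the correct power of $1/\delta$ in Corollary 5.3. Finally, our bounds concern oracles, and one may ask for corresponding hardness results when the potentials are given by explicit circuits.

## A Proofs of Technical Results in Section 3

**Proof of Lemma 3.2.** (I) Follow an open directed path from a source. In the left half it keeps an $L$-type, because transition rule 1 produces an $L$-type only from an $L$-type. The middle arc preserves the type. In the right half, rule 2 produces an $R$-type only from an $R$-type. The path therefore cannot end at a sink.

(II) At depth $j$, call $L_j$ *special* in the left half and $R_j$ *special* in the right half. By induction from the middle, the special type of every layer has probability $2\eta$. In the YES case, every $J_\ell$ gives probability $\eta$ to the pair of special types.

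Condition on a vertex being special, and fix an adjacent layer. Each of the $\Delta$ arcs to that layer is open with a special other end with probability $\omega/2$. Two of these events are independent when their other ends are distinct, and those ends coincide with probability $1/N$. The number $X$ of such arcs therefore has mean $\bar D=\Delta\omega/2=\Theta(k^3)$ and variance at most $\bar D+\Delta^2/N\le2\bar D$. Hence
$$\mathbb E|X/\bar D-1|\le\sqrt{2/\bar D}.$$

Join a super-source to all sources, and join all sinks to a super-sink. Give these arcs and all open arcs capacity one. Put weight one on the added arcs and weight $1/\bar D$ on each open arc between special vertices. Let $I$ be the sum over special vertices of $|\text{outgoing weight}-\text{incoming weight}|$. Then
$$\mathbb EI\le(2k+2)\cdot2\eta N\cdot2\sqrt{2/\bar D}=O(Nk^{-3/2})=o(\eta N).$$
The capacity of any cut is at least the net weight crossing it, which is at least the number of sources minus $I$. With probability $1-o(1)$, there are at least $3\eta N/2$ sources and $I\le\eta N/2$. The max-flow min-cut theorem gives a flow of value at least $\eta N$, which we scale down to $\eta N$. ∎

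**Proof of Lemma 3.3.**

*Step 1: A coupling of two trees.* Each vertex receives a pair of types. Given the parent pair $(t,\tilde t)$, let $\Gamma$ be a coupling of $K(t,\cdot)$ and $K(\tilde t,\cdot)$. We take the diagonal coupling if $t=\tilde t$ and the product coupling otherwise. Generate each child independently in one of three *modes*.

1. With probability $\omega$, the arc is open and the child's pair has law $\Gamma$.
2. With probability $\omega$, the arc is closed and the child's pair is drawn from $\Gamma$ and then reversed.
3. With probability $1-2\omega$, the arc is closed and the child's pair is $(t',t')$, where
$$t'\sim\frac{m-\omega K(t,\cdot)-\omega K(\tilde t,\cdot)}{1-2\omega}.$$

The last measure is nonnegative because $m\ge\eta=2\omega$. Each coordinate obeys (2), so each coordinate is a tree process. The two trees have the same open arcs. Moreover, all descendants of an equal pair are equal pairs.

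Run an exploration on the coupled trees. Declare *success* and halt it at the first visited vertex whose two labels differ. Until then it sees the same information in both trees, so its advantage is at most its success probability.

For a law $\Lambda$ of the root pair, let $\mathrm{eff}(\Lambda)$ be the least number such that
$$\mathbb P(\text{success})\le \mathrm{eff}(\Lambda)\cdot\mathbb E[\text{number of visits}]$$
for all randomized explorations with a bounded number of visits. Visits are counted up to and including the halt. Then $\mathrm{eff}(\Lambda)\le1$, and $\mathrm{eff}(\Lambda)=0$ if $\Lambda$ is supported on equal pairs. Let $A_j$ be the maximum of $\mathrm{eff}(\delta_{(t,\tilde t)})$ over all layers and all pairs with both ranks at least $j$. It suffices to prove $A_j\le A_{j-1}/2$ for $1\le j\le k$.

*Step 2: Dilution.* We claim that
$$\mathrm{eff}\big(\tfrac12\delta_{(t,\circ)}+\tfrac12\delta_{(\circ,\circ)}\big)\le\tfrac12\,\mathrm{eff}(\delta_{(t,\circ)}),\tag{6}$$
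and likewise with the coordinates exchanged.

Fix an exploration. Let $N_1$ and $N_0$ be its expected numbers of visits for the root pairs $(t,\circ)$ and $(\circ,\circ)$, respectively. In both cases the second coordinate is the tree process with root type $\circ$. The first run is a run on this tree that may be halted early, while the second is never halted by success. Thus $N_1\le N_0$. Under the mixture, the success probability is at most
$$\tfrac12\,\mathrm{eff}(\delta_{(t,\circ)})\,N_1\le\tfrac12\,\mathrm{eff}(\delta_{(t,\circ)})\cdot\frac{N_0+N_1}2 .$$
This proves (6).

*Step 3: Induction on the rank.* Let the root pair be unequal, with both ranks at least $j\ge1$. The root then has depth at least $j$. Let $\mathcal C$ be its connected component among the tree vertices of depth at least $j$. All labels in $\mathcal C$ are blank.

Between layers of depth at least $j$, the kernels $K$ map types of rank at least $j$ to types of rank at least $j$. An unequal child arises only from an unequal parent, in mode 1 or 2. Hence every unequal pair in $\mathcal C$ has both ranks at least $j$.

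Condition on all pairs and modes in $\mathcal C$, and on the modes of the arcs leaving $\mathcal C$. The subtrees hanging from $\mathcal C$ are then independent. Consider one of them. Its root has depth $j-1$, and the parent of that root has depth $j$.

If the parent pair is equal, or the mode is 3, the root pair is equal. Otherwise the parent pair consists of two distinct elements of $\{L_j,R_j,\circ\}$. At most one of these has a random transition, and the others become $\circ$. The root pair is therefore $(\circ,\circ)$, or it has the mixed law in (6) with $t$ of rank $j-1$, possibly with coordinates exchanged. In every case its law $\Lambda$ satisfies $\mathrm{eff}(\Lambda)\le A_{j-1}/2$.

Now condition also on all the other hanging subtrees. The full exploration, halted at its first success anywhere, induces an exploration of the chosen subtree. Therefore
$$\mathbb P(\text{success occurs in this subtree})\le\frac{A_{j-1}}2\,\mathbb E[\text{visits to this subtree}].$$
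The subtrees are disjoint, and success cannot occur in $\mathcal C$. Summing over the subtrees gives $A_j\le A_{j-1}/2$. ∎

**Proof of Proposition 3.4.** We may assume $q\le N/4$. Reveal permutations, types and open arcs only as they are needed. Call a vertex *seen* once it has been named or returned. At most $2q$ vertices are ever seen.

The other end of a newly queried arc is uniform among at least $N-q$ eligible vertices, which include all unseen vertices of its layer. Consider the modified process that always chooses a uniform unseen vertex. It can be coupled with the true process except with probability $2q^2/(N-q)\le4q^2/N$.

In the modified process, the algorithm could generate the vertex names itself. It is thus exploring independent tree processes with root laws $m_\ell$, using at most $2q$ visits.

Let hybrid $i$ use the YES kernels for the first $i$ visits and the NO kernels afterwards. Couple hybrids $i-1$ and $i$ identically before visit $i$. Their rules at that visit differ only if it crosses the middle from a parent of type $t\in\{L_k,R_k\}$.

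In that case, apply the three-mode coupling above to the two laws $K_{\rm yes}(t,\cdot)$ and $K_{\rm no}(t,\cdot)$. The arc has the same status in both hybrids, and the child's two types are either equal or both of rank $k$. The child's subtree follows the NO process in both hybrids, and the rest of the forest can be coupled identically. By Lemma 3.3, the advantage between the two hybrids is at most $2q2^{-k}$.

Summing over $i$ and including the two coupling errors gives $4q^22^{-k}+8q^2/N\le12q^22^{-k}$. ∎

**Proof of Proposition 3.6.** Take the network of Definition 3.1 with independent Feistel permutations. The last two rounds make $\Psi_F(v)$ uniform, and the first two do the same for $\Psi_F^{-1}(v)$. Hence Lemma 3.2 applies.

*Step 1: Changing one bit at a time.* We build a graph with nodes $(s,a)$, where $a\in\{0,1\}^{2k}$ and $s$ belongs to a set $\Sigma$ of $k^{O(1)}$ *stations*. Each arc will change either $s$ alone or one bit of $a$ alone.

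There is one station for each layer, and there are two stations $\mathrm{in}$ and $\mathrm{out}$. Within each of the last two, include all arcs that flip one bit. Include $(\mathrm{in},a)\to(0,a)$ if $a$ is a source, and $(2k+1,a)\to(\mathrm{out},a)$ if $a$ is a sink.

A Feistel round adds a function of one half of $a$ to the other half. Thus $\pi_{\ell,i}$ is a composition of $14k$ steps. Step $j$ flips one specified bit of $a$ if $f_j(a)=1$. Here $f_j$ does not depend on that bit and is computed by one round-function query.

For each permutation, introduce new stations $s_0,\dots,s_{14k}$, together with $s_j^0,s_j^1$ for $1\le j\le14k$. Include the following arcs.

- Include $(\ell,a)\to(s_0,a)$ if the network arc from $a$ to $\pi_{\ell,i}(a)$ is open.
- If $f_j(a)=0$, include $(s_{j-1},a)\to(s_j,a)$.
- If $f_j(a)=1$, let $b$ be the value of the specified bit and let $a'$ be the flipped string. Include
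$$(s_{j-1},a)\to(s_j^b,a)\to(s_j^b,a')\to(s_j,a').$$
- Include $(s_{14k},a)\to(\ell+1,a)$ for every $a$.

This replaces the network arcs by internally disjoint paths. Such a path can be entered exactly when its network arc is open. In the NO case there is consequently no path from station $\mathrm{in}$ to station $\mathrm{out}$.

In the YES case, take the flow of Lemma 3.2, and let $y_v\in[0,1]$ be the amount leaving source $v$. For every $a$ and $v$, send $y_v/N$ from $(\mathrm{in},a)$ to $(\mathrm{in},v)$ by correcting the bits in order. Each arc is used by at most $N/2$ pairs $(a,v)$, so its load is at most $1/2$. Use the reverse construction at $\mathrm{out}$.

The resulting flow has supply $\eta$ at every $(\mathrm{in},a)$, demand $\eta$ at every $(\mathrm{out},a)$, and load at most one on every arc. Divide it by $|\Sigma|+2k+1$, so that at most one unit passes through each node. Set $\sigma=\eta/(|\Sigma|+2k+1)$.

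*Step 2: Encoding the stations.* Identify stations with distinct strings of length $r=O(\log k)$. Consider the hypercube with vertices $(s,s',b,a)$, where $s,s'\in\{0,1\}^r$ and $b\in\{0,1\}$. Represent the node $(s,a)$ by the block
$$\{(s,s',0,a):s'\in\{0,1\}^r\}\ \cup\ \{(s',s,1,a):s'\in\{0,1\}^r\}.$$
The blocks are disjoint. Each is connected, since its two subcubes are adjacent at $s'=s$. Include both orientations of every edge inside a block.

Represent an arc $(s,a)\to(s',a)$ by $(s,s',0,a)\to(s,s',1,a)$. Represent an arc $(s,a)\to(s,a')$ by $(s,s,0,a)\to(s,s,0,a')$. Let
$$S=\{(\mathrm{in},\mathrm{in},0,a)\}_a,\qquad T=\{(\mathrm{out},\mathrm{out},0,a)\}_a .$$
Reachability between blocks equals reachability between nodes. The flow can be routed inside each block along simple paths, with load at most one.

Given $n$, choose $k=\lfloor n/4\rfloor$, so that $2k+2r+1\le n$ for large $n$. Place an identical copy of the construction at each setting of the remaining coordinates. Then $\zeta=\sigma2^{-2r-1}\ge n^{-C}$, and (I) holds.

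*Step 3: Indistinguishability.* An arc query can be answered with at most one round-function query or one network query. Fix either case, YES or NO. An algorithm with $q$ arc queries, combined with the independent types and the coins that open the arcs, is a distinguisher making at most $q$ queries to each Feistel system.

There are $P=(2k+1)\Delta$ independent systems. Replace them one at a time by a uniform permutation and its simulator. By Theorem 3.5, the acceptance probability changes by at most $P(2q)^{C_0}2^{-k}$.

After these replacements, the algorithm and the simulators together form a network algorithm that is the same in both cases. It makes at most $q+P(2q)^{C_0}$ network queries. By Proposition 3.4, the original advantage is at most
$$\Big(2P(2q)^{C_0}+12\big(q+P(2q)^{C_0}\big)^2\Big)2^{-k}.$$
This is below $0.01$ when $q\le2^{cn}$, for a small enough $c$ and large $n$. ∎

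## B Proofs of Technical Results in Section 4

We first estimate the total mass. Let $M_0$ be the mass of (4). The function $\psi$ is unimodal and bounded by one, so $2\rho M_0=\int\psi+O(\rho)$. Also,
$$\int\psi=2\int s\,b_{+1}(s)\,\mathrm ds\longrightarrow2\sqrt{2/\pi}\qquad(n\to\infty).$$
Hence $1/2\le\rho M_0\le1$ for large $n$. Since $M=n2^nM_0+\zeta2^n$, we obtain
$$\tfrac12n2^n\le\rho M\le2n2^n .\tag{7}$$
Throughout this appendix, $D=9n\rho$.

**Proof of Lemma 4.1.** For an arc $e$ flipping coordinate $i$, let $P_e$ round $x_i$ to the nearest point of $2\rho\mathbb Z$ and set $w=w_e$. This map moves each point with $w=0$ by at most $D$.

For $e\in E$, let $\beta_e'$ be the translate of $\alpha_e$ by $(\rho u_e,0)$. We claim that
$$\beta_e'-\beta_e=(P_e)_\#\tau_{e^+}-(P_e)_\#\tau_{e^-},\qquad \beta_e\ge(P_e)_\#\tau_{e^-}.\tag{8}$$
By reflection, assume that $u_e$ points in the positive direction. Only coordinate $i$ needs to be checked. For even $j$, the weight of $\beta_e'-\beta_e$ at $j\rho$ is
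$$\psi((j-1)\rho)-\psi((j+1)\rho)=\int_{(j-1)\rho}^{(j+1)\rho}(b_{+1}-b_{-1}),$$
which gives the identity. For $j<0$, the weight of $\beta_e$ is $\int_{-\infty}^{(j+1)\rho}b_{-1}$, which is at least the weight of $(P_e)_\#\tau_{e^-}$. For $j\ge0$, the latter weight is zero because $\rho<1/n$. This proves (8).

Let $\theta$ be a feasible flow. For $e\in E$, move $\alpha_e$ to $(1-\theta_e)\beta_e+\theta_e\beta_e'$. For $e\notin E$, move $\alpha_e$ to $\beta_e$. Leave the rest of $\alpha$ in place. No mass moves farther than $\rho$. Call the resulting measure $\alpha'$.

By (8), the measure
$$\beta_0=\sum_e\beta_e-\sum_{e\in E}\theta_e(P_e)_\#\tau_{e^-}$$
is nonnegative, and
$$\alpha'=\beta_0+\sum_a\Big(\sum_{e\in E:\,e^+=a}\theta_e(P_e)_\#\tau_a+\sigma\mathbf 1_S(a)\tau_a\Big),$$
$$\beta=\beta_0+\sum_a\Big(\sum_{e\in E:\,e^-=a}\theta_e(P_e)_\#\tau_a+\sigma\mathbf 1_T(a)\tau_a\Big).$$
By flow conservation, the two bracketed measures at $a$ have the same mass, which is at most $n+1$. Each arises from the same multiple of $\tau_a$ by moves of length at most $D$. They can therefore be coupled at distance at most $2D$.

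Keeping $\beta_0$ in place and using (7) and (3), we get
$$\mathcal W_p(\alpha/M,\beta/M)\le\rho+2D\Big(\frac{(n+1)2^n}{M}\Big)^{1/p}\le\rho\big(1+18n(4\rho)^{1/p}\big)=\rho(1+\xi).\qquad∎$$

**Proof of Lemma 4.2.**

*Step 1: The test function.* Let $U$ be the set of vertices reachable from $S$ along $E$. Then $S\subseteq U$, $U\cap T=\emptyset$, and $\mathbf 1_U(e^+)\ge\mathbf 1_U(e^-)$ for every $e\in E$.

Let $\hat g:[-1,1]^n\to[0,1]$ be the multilinear extension of $\mathbf 1_U$, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. Put
$$\lambda=\frac{\zeta}{4n^3},\qquad g(x,w)=\frac\lambda{n^2}\,\hat g\big(\mathrm{clip}(nx_1),\dots,\mathrm{clip}(nx_n)\big).$$
Each partial derivative of $\hat g$ is at most $1/2$ in absolute value, so $g$ is $\lambda$-Lipschitz. On the support of $\tau_a$ it equals $\lambda n^{-2}\mathbf 1_U(a)$. For $e\in E$, it is nondecreasing along every line of direction $u_e$ through the support of $\alpha_e$, because all the other clipped coordinates are $\pm1$ there.

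Let $B$ be the union of the supports of all the $\beta_e$, and define
$$G(z)=\min_{y\in B}\{g(y)+|z-y|\}.$$
Then $G$ is 1-Lipschitz, $G\ge g$ everywhere, and $G=g$ on $B$.

*Step 2: Contribution of the arcs.* Let $z$ lie in the support of $\alpha_e$, and let $z^\flat$ be its translate in the support of $\beta_e$. We claim that
$$G(z)\ge G(z^\flat)+\rho(1-\lambda^2).\tag{9}$$
Take $y\in B$. If $|z-y|\ge3\rho$, then
$$g(y)+|z-y|\ge g(z)+3\rho(1-\lambda)\ge g(z^\flat)+\rho(3-4\lambda)\ge g(z^\flat)+\rho .$$
This case covers the support of every $\beta_{e'}$ with $e'\ne e$. Indeed, if $e'$ has another direction, the heights differ by at least $3\rho$. If it has the same direction, some unflipped coordinate differs by at least $2/n\ge3\rho$.

Any remaining $y$ lies in the support of $\beta_e$, on a hyperplane at distance $\rho$ from $z$. For $e\in E$ this is one of the two hyperplanes $y_i=z_i\pm\rho$. For $e\notin E$ it is the hyperplane $w=w_e+\rho$.

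Let $z'$ be the projection of $z$ onto that hyperplane. Either $z'=z^\flat$, or $e\in E$ and $z'=z^\flat+(2\rho u_e,0)$. In both cases $g(z')\ge g(z^\flat)$. With $s=|y-z'|$, the Cauchy–Schwarz inequality gives
$$g(y)+|z-y|\ge g(z')-\lambda s+\sqrt{\rho^2+s^2}\ge g(z^\flat)+\rho\sqrt{1-\lambda^2}.$$
This proves (9).

*Step 3: Contribution of the vertices.* For $a\in S$, we have $G\ge\lambda/n^2$ on the support of $\tau_a$.

For $a\in T$, let $z$ be in the support of $\tau_a$, and take any hypercube arc $e$ with tail $a$, flipping coordinate $i$. There is an odd $j$ with $|j\rho|<|z_i|$ and $|j\rho-z_i|\le2\rho$, and this $j$ satisfies $\psi(j\rho)>0$. Thus $z$ is within $2\rho+8n\rho+\rho\le D$ of $B$. It follows that $G(z)\le g(z)+2D=2D$.

*Step 4: Summation.* Combining these bounds with (1) and (7) yields
$$\begin{aligned}
M\,\mathcal W_1(\alpha/M,\beta/M)&\ge(M-\zeta2^n)\rho(1-\lambda^2)+\zeta2^n\Big(\frac\lambda{n^2}-2D\Big)\\
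&\ge M\rho+2^n\Big(\frac{\zeta\lambda}{n^2}-2n\lambda^2-19n\rho\Big)\\
&=M\rho+2^n\Big(\frac{\zeta^2}{8n^5}-19n\rho\Big).
\end{aligned}$$
By (3), $19n\rho\le\xi\le\zeta^2/(16n^5)$. Using (7) once more, the last expression is at least
$$M\rho\Big(1+\frac{\zeta^2}{32n^6}\Big)=M\rho(1+10\xi).\qquad∎$$

**Proof of Lemma 4.3.** Let $h=\xi\rho/4$. Rescale a fixed smooth probability density supported in $[-1,1]$ to the interval $[-h,h]$. Convolve every summand of (5) with this density in the coordinate $w$. For the summands $\alpha_e$ and $\beta_e$, also convolve in the flipped coordinate. Divide the sums by $M$ to obtain $\bar\alpha$ and $\bar\beta$. No mass moves farther than $\sqrt2h$, which proves (I).

The summands of an arc $e$ flipping coordinate $i$ vanish unless $e_l^-x_l\ge1/n$ for all $l\ne i$. If such a summand meets a ball of radius $1/(2n)$, the signs $e_l^-$ agree with those of the center of the ball. Hence at most one arc in each of the $2n$ directions contributes on the ball, and these arcs are determined by its center. Likewise, at most one vertex contributes. This proves (III).

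For (II), the density of each smoothed summand relative to $\gamma$ is a product of univariate factors of three kinds.

- The factors $b_{\pm1}/\phi$ equal $\chi(\pm\,\cdot)/Z$. Here $0\le\chi\le1$, the first two derivatives of $\chi$ are $O(n^2)$, and $Z^{-n}=O(2^n)$.
- The factor in $w$ is supported in $[-1,1]$. It and its first two derivatives are $O(h^{-3})$.
- The factor arising from (4) is supported in $[-n-1,n+1]$. At a point $s$, at most one index $j$ contributes, and it satisfies $|s-j\rho|\le2\rho$. Its weight is $\psi(j\rho)\le e^{-(j\rho)^2/2}/Z=O(\phi(s))$, because $n\rho\le1$. This factor and its first two derivatives are therefore $O(n^2h^{-3})$.

Thus each summand, and each of its partial derivatives of order at most two, is bounded by $2^nn^{O(1)}$. At most $2n+1$ summands contribute near any point, and $M\ge2^n$. This proves (II), with a bound $H$ that is independent of $E$. ∎

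**Proof of Proposition 4.4.** By Lemmas 4.1–4.3 and the triangle inequality,
$$E\text{ feasible}\Rightarrow \mathcal W_p(\bar\alpha,\bar\beta)\le\rho(1+2\xi),\qquad E\text{ blocked}\Rightarrow \mathcal W_1(\bar\alpha,\bar\beta)\ge\rho(1+9\xi).$$

*Log-concave instances.* Take $p=1$ and define
$$\kappa=\frac1{10dH},\qquad f=\kappa(f_\beta-f_\alpha),\qquad \nu_E=(1+f)\gamma .$$
Then $\int f\,\mathrm d\gamma=0$, and $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $1/(5d)$. The potential $V$ of $\nu_E$ satisfies
$$\|\nabla^2V-I\|\le\frac{\|\nabla^2f\|}{1+f}+\frac{|\nabla f|^2}{(1+f)^2}\le\frac1d .$$
By (1), $\mathcal W_1(\gamma,\nu_E)=\kappa\,\mathcal W_1(\bar\alpha,\bar\beta)$. We take $t_0=\kappa\rho(1+2\xi)$ and $t_1=\kappa\rho(1+9\xi)$.

*Regular instances.* For general $p$, put
$$\mu=(1-\xi)\bar\alpha+\xi\gamma,\qquad \nu_E=(1-\xi)\bar\beta+\xi\gamma .$$
Their densities relative to $\gamma$ lie in $[\xi,H]$. The Hessians of their potentials have norm at most $1+H/\xi+H^2/\xi^2$. Both measures are therefore $d^{O(1)}$-regular.

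Keeping the common part in place shows that $\mathcal W_p(\mu,\nu_E)\le \mathcal W_p(\bar\alpha,\bar\beta)$. Formula (1) shows that $\mathcal W_1(\mu,\nu_E)=(1-\xi)\mathcal W_1(\bar\alpha,\bar\beta)$. Since $(1-\xi)(1+9\xi)\ge1+7\xi$, we take $t_0=\rho(1+2\xi)$ and $t_1=\rho(1+7\xi)$.

*Simulation.* In both settings, a point query costs at most $2n$ arc queries by Lemma 4.3. An exact sample is obtained by rejection from $\gamma$, with at most $2H$ point queries in expectation. ∎

**Proof of Theorems 2.2 and 2.3.** Choose $C$ large enough that the instances of Proposition 4.4 are admissible and $d^{-C}<(t_1-t_0)/2$. Given an estimator with $q$ queries, run it on $\nu_E$ and accept if its output is below $(t_0+t_1)/2$.

The simulation uses at most $qd^{O(1)}$ arc queries in expectation. Stop it at 100 times this bound, which changes the outcome with probability at most $0.01$. The resulting algorithm accepts $E_{\rm yes}$ with probability at least $0.99\cdot\frac23-0.01$. It accepts $E_{\rm no}$ with probability at most $\frac13+0.01$.

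Its advantage exceeds $0.01$, so Proposition 3.6 gives $qd^{O(1)}>2^{c(d-1)}$. Both theorems follow after halving $c$. ∎

## C Proofs of Technical Results in Section 5

In the first two proofs we use the instances of Proposition 4.4. Their densities relative to $\gamma$ are at most $2H$, so their second moments are at most $2Hd$.

**Proof of Corollary 5.1.** Let $\delta=(t_1-t_0)/10$ and $R=8Hd/\delta$. For a $\delta$-optimal transport algorithm, put $u=\mathbb E\min(|X-Y|,R)$. If $E$ is feasible, then $u\le t_0+\delta$.

If $E$ is blocked, couple $Y$ with $Y'\sim\nu_E$ so that $\mathbb E|Y-Y'|\le\delta$. Since $\min(s,R)\ge s-s^2/R$ for $s\ge0$,
$$u\ge\mathbb E|X-Y'|-\frac{\mathbb E|X-Y'|^2}R-\delta\ge t_1-2\delta .$$
Averaging $O(R^2/\delta^2)=d^{O(1)}$ independent runs estimates $u$ to error $\delta$ with probability at least $2/3$. This distinguishes feasible from blocked instances, and the argument for the main theorems applies.

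Finally, an output within $\delta$ of the Brenier image of $X$ in root mean square satisfies both conditions of $\delta$-optimality for $p=2$. ∎

**Proof of Corollary 5.2.** If $E$ is blocked, then $\mathrm{OT}_\epsilon\ge t_1^p$.

If $E$ is feasible, we use the block approximation of [8]. Partition $\mathbb R^d$ into cubes of side $s=(t_1-t_0)/(4\sqrt d)$. Draw $(X,Y)$ from an optimal coupling. Then resample each point independently from its marginal conditioned on its cube.

The result is a coupling with transport cost at most
$$(t_0+2s\sqrt d)^p=\Big(\frac{t_0+t_1}2\Big)^p .$$
Its relative entropy equals the mutual information of the two cube indices, which is at most the entropy of the first index. That index has $d$ integer coordinates with second moments $O(H/s^2)$, so its entropy is $O(d\log(H/s))$.

The gap $t_1^p-((t_0+t_1)/2)^p$ is at least $((t_1-t_0)/2)^p\ge d^{-O(1)}$. For large enough $C'$, both the entropic term and the estimation error are less than a quarter of this gap. The estimator then distinguishes feasible from blocked instances. ∎

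**Proof of Corollary 5.3.** For the lower bound, apply Theorem 2.2 in dimension $d'=\min\{d,\lfloor\delta^{-1/C}\rfloor\}$. Append $d-d'$ independent Gaussian coordinates to both measures. This leaves $\mathcal W_1$ unchanged, since projection is 1-Lipschitz and the new coordinates can be coupled identically. Each query to the enlarged instance is simulated by one query to the original instance.

For the upper bound, let $f=\mathrm d\nu/\mathrm d\gamma-1$, so that $|f|\le1$. On mean-zero functions in $L^2(\gamma)$, define
$$\|v\|_*=\sup_{G\ 1\text{-Lipschitz}}\int Gv\,\mathrm d\gamma .$$
Then $\mathcal W_1(\gamma,\nu)=\|f\|_*$.

Let $G_j$ be the degree-$j$ Hermite component of a 1-Lipschitz function $G$. We have $\sum_jj\|G_j\|_{L^2}^2=\int|\nabla G|^2\mathrm d\gamma\le1$. Hence $\|v\|_*\le\|v\|_{L^2}$ for every mean-zero $v$. Moreover, the truncation of $f$ at degree $J=\lceil4/\delta^2\rceil$ satisfies
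$$\|f-f_{\le J}\|_*\le J^{-1/2}\le\delta/2 .$$

There are at most $(d+1)^J$ orthonormal Hermite polynomials of degrees $1,\dots,J$. Their coefficients in $f$ are their means under $\nu$, and each has variance at most 2 under $\nu$. Sample means from $q$ samples therefore give an estimate $\hat f$ with
$$\mathbb E\|\hat f-f_{\le J}\|_{L^2}^2\le 2(d+1)^J/q .$$
For $q=\lceil24(d+1)^J/\delta^2\rceil$, Markov's inequality shows that $\|\hat f\|_*$ is within $\delta$ of $\mathcal W_1(\gamma,\nu)$ with probability at least $2/3$. ∎
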